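# Density-preserving quantization on closed manifolds: the price of not seeing the points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider n i.i.d. points from a smooth positive density on a closed connected manifold of dimension d ≥ 2. Only their unweighted k-nearest neighbor graph is observed, where k/log n → ∞ and k = n^{o(1)}. We select at most K vertices, with nonnegative weights, that reproduce the sample averages of all $C^s$ functions with worst-case error $n^{o(1)}(K^{-s/d}+K^{-1/2}n^{-1/d})$. The algorithm knows neither the manifold, the density, d nor s. The second term is caused by the missing coordinates. For $K\le n^{1-\varepsilon}$ we prove a lower bound that matches up to a factor $n^{o(1)}$ whenever d ≤ 3, or $K\ge n^{1-3/d}$, or the manifold is a round sphere. Consequently, for every such manifold and density and every s > d/2, the number of vertices needed for error $n^{-1/2+o(1)}$ has exponent exactly max{d/(2s), 1−2/d}.

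**Keywords:** Vector quantization, kNN graph, graph Laplacian, lower bounds

## 1. Introduction

A quantizer replaces a large sample by a few weighted centers, which then stand in for the data in later computations. The summary is useful to the extent that averages over the centers agree with averages over the data. When coordinates are available, very small summaries suffice for smooth functions. By matching local polynomial moments, K centers integrate all $C^s$ functions in dimension d with error of order $K^{-s/d}$. Kernel thinning (Dwivedi and Mackey, 2021) keeps $\sqrt n$ out of n points and essentially retains the accuracy $n^{-1/2}$ of the whole sample over the unit ball of a suitable kernel space.

How much of this survives if we only know which points are neighbors? Alamgir, Lugosi and von Luxburg (2014) raised the problem of quantizing from the unweighted k-nearest neighbor (kNN) graph. They observed that this graph sees a conformal metric in which the data are uniform, and proposed medoids of the shortest path distance as centers that follow the density. Their guarantee has no rate. Later work selects vertices using the graph Laplacian. Linderman and Steinerberger (2018) and Cloninger and Mhaskar (2020) study quadrature for functions that are smooth with respect to the graph. Tran, Gupta and Ghosh (2026) and Gupta, Tran and Ghosh (2026) analyze sampling schemes built from diffusion and wavelet kernels on neighborhood graphs. To our knowledge, the best accuracy that a sparse graph permits for smooth functions of the hidden points has not been determined.

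We show that hiding the coordinates adds one term, $K^{-1/2}n^{-1/d}$, to the classical rate. The reason is that a vertex can move by about $n^{-1/d}$ without changing the graph, and K such displacements average out at the rate $K^{-1/2}$. Our algorithm loses nothing else, up to a factor $n^{o(1)}$, for all orders of smoothness at once. For very smooth functions, matching the accuracy of the sample therefore takes $n^{1-2/d+o(1)}$ vertices when d ≥ 3. In particular, thinning to $\sqrt n$ weighted vertices is possible exactly when d ≤ 4. All these statements concern smooth positive densities on closed connected manifolds, with $\log n\ll k\le n^{o(1)}$.

The main step is a result on the graph Laplacian. We prove that its first eigenvectors reproduce any fixed eigenfunction of the limit operator with uniform error $n^{-1/d+o(1)}$, which is the spacing of the sample. For kNN graphs on manifolds, Calder and García Trillos (2022) obtain the spectral rate $n^{-1/(d+4)}$ up to logarithms, with k a power of n. Armstrong and Venkatraman (2023) reach the sample spacing for ε-graphs on homogeneous Poisson points in Euclidean domains. Our proof borrows the compactness method of Avellaneda and Lin (1987) and the sensitivity estimates of Gloria and Otto (2011). Curvature and a varying density are handled by a new use of the uniformizing metric. In this metric the sample is homogeneous to *second* order, so one comparison with a flat torus, at the square root of the edge length, is accurate enough.

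## 2. Definitions and formal setup

The following assumptions hold throughout. The set $M\subset\mathbb R^m$ is a fixed smooth, compact, connected submanifold without boundary, of dimension d ≥ 2. The probability measure P has a fixed smooth density p > 0 on M. The points $X_1,\dots,X_n$ are i.i.d. from P, with empirical measure $P_n$. In the graph $G_n$ we have $i\sim j$ if one of $X_i,X_j$ is among the k Euclidean nearest neighbors of the other. We assume

$$k/\log n\to\infty,\qquad k=n^{o(1)}.$$

Following Alamgir et al. (2014), we multiply the induced Riemannian metric by $p^{2/d}$. The volume measure of this *uniformizing metric* is P. We write D for its distance, B(x,t) for its balls and Δ for its Laplace–Beltrami operator. For nearby points,

$$|x-y|=p(x)^{-1/d}D(x,y)\,\big(1+O(D(x,y))\big).\tag{1}$$

With $\omega_d$ the volume of the unit ball in $\mathbb R^d$, set

$$r=(k/n\omega_d)^{1/d}=n^{-1/d+o(1)},\qquad \rho(x,y)=r+D(x,y).$$

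Constants c, C > 0 do not depend on n, k or K. We write $A\prec B$, or $A=O_\prec(B)$, if for all ε, q > 0 and large n we have $|A|\le n^\varepsilon B$ with probability at least $1-n^{-q}$. A quantity is *negligible* if it is $\prec n^{-q}$ for every q. Fixed powers of k and log n are ≺ 1. Whenever we take expectations in such a bound, the variables involved are bounded by a power of n, so the exceptional event contributes a negligible amount.

**Regular samples.** Choose $\eta=\eta_n\to0$ with η ≥ r and $k\eta^{d+2}/\log n\to\infty$. Partition M into deterministic *tiles* Q of diameter at most ηr and measure at least $c(\eta r)^d$. The sample is *regular* if each tile contains $(1\pm\eta)nP(Q)$ points. By Chernoff's bound this fails with negligible probability, even if we delete or condition on two points. Regular samples have the following properties.

- **(G1)** If $D(X_i,X_j)\le(1-C\eta)r$ and i ≠ j, then $i\sim j$. If $i\sim j$, then $D(X_i,X_j)\le(1+C\eta)r$.
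- **(G2)** A ball of radius $t\in[r,1]$ contains between $cnt^d$ and $Cnt^d$ points.
- **(G3)** The shortest path distance between distinct vertices is comparable to $\rho(X_i,X_j)/r$.

The first two follow from (1) by counting tiles. The third follows by choosing sample points along a geodesic.

For functions on the vertices, put $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and

$$(Lu)_i=\frac1{kr^2}\sum_{j\sim i}(u_i-u_j),\qquad |\nabla u|_i^2=\frac1{kr^2}\sum_{j\sim i}(u_i-u_j)^2,\qquad \mathcal E(u,v)=\langle Lu,v\rangle .$$

Norms of vertex functions refer to $P_n$, and functions on M are restricted to the sample without comment.

In normal coordinates, cut space into cubes of side cr. Each holds a number of points comparable to k, and two adjacent cubes form a clique. Apply the Poincaré inequality of the grid to the cube averages. For $r\le t\le t_0$, with $t_0$ a small constant, this gives

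$$\min_b\sum_{X_i\in B(x,t)}(u_i-b)^2\le Ct^2\sum_{X_i\in B(x,Ct)}|\nabla u|_i^2.\tag{2}$$

## 3. Vector quantization without coordinates

For s > 0, let $C^s$ consist of the functions whose derivatives of order ⌈s⌉−1 are Hölder continuous with exponent s−⌈s⌉+1.

**Definition 1 (Graph quantizer and its error)** *A graph quantizer of size K is a possibly randomized rule that maps $G_n$ to weights $c_i\ge0$ with sum one, at most K of them nonzero. Put $\hat\mu=\sum_ic_i\delta_{X_i}$. For $\nu\in\{P_n,P\}$, define*

$$\mathrm{Err}_s(\hat\mu,\nu)=\Big(\mathbb E\sup_{\|f\|_{C^s}\le1}|\hat\mu f-\nu f|^2\Big)^{1/2}.$$

Let N = ⌈log n⌉ and $S=(N+1)^{\lceil\log\log n\rceil}=n^{o(1)}$. If K < S log n, our quantizer returns K uniformly random vertices with equal weights. Otherwise it sets $J=\lfloor K/(S\log n)\rfloor$ and K′ = K − JS, and performs three steps.

1. **Features.** Compute N orthogonal eigenvectors of the graph Laplacian with the smallest eigenvalues. The features are their pointwise products with at most ⌈log log n⌉ factors, including the constant 1. There are at most S features.
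2. **Cells.** Choose J seeds successively, each as far as possible from the earlier ones in shortest path distance (Gonzalez, 1985). Assign every vertex to a closest seed.
3. **Balancing.** Start with $c_i=1/n$ and treat the cells independently. While a cell has more than S weights strictly between 0 and 1/K′, take a nonzero vector supported on these vertices and orthogonal to all features. Move the weights along this vector or its negative until one more weight reaches 0 or 1/K′. Choose the sign with the probabilities that make the mean displacement zero.

Step 3 is the flight phase of the cube method of Deville and Tillé (2004). It preserves the total weight and leaves at most K′ + JS = K centers. All but at most K/log n of them have the same weight 1/K′.

**Theorem 2 (Error of the quantizer)** *Under the assumptions of Section 2, for every s > 0 and uniformly in 1 ≤ K ≤ n, this quantizer satisfies*

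$$\mathrm{Err}_s(\hat\mu,P_n)\prec K^{-s/d}+K^{-1/2}n^{-1/d}.$$

*The same bound plus $n^{-1/2}$ holds for $\mathrm{Err}_s(\hat\mu,P)$. Moreover, for each fixed $f\in C^s$, the estimate $\hat\mu f$ is conditionally unbiased for $P_nf$, and*

$$\big(\mathbb E|\hat\mu f-P_nf|^2\big)^{1/2}\prec K^{-1/2}\big(K^{-s/d}+n^{-1/d}\big).$$

The rate $K^{-1/2-s/d}$ in the last bound is the optimal rate of randomized integration with coordinates (Bakhvalov, 1959). Attaining it by independent, locally exact, unbiased rules goes back to Haber (1969). Theorem 2 is proved in Section 5.

**Theorem 3 (Lower bound on every manifold)** *Under the assumptions of Section 2, fix s > 0 and γ < 1, and let $K\le n^\gamma$. Every graph quantizer of size K, even one that knows M and p, satisfies for $\nu\in\{P_n,P\}$*

$$\mathrm{Err}_s(\hat\mu,\nu)\ge n^{-o(1)}\Big(K^{-s/d}+\big(K+n^{1-3/d}\big)^{-1/2}n^{-1/d}\Big).$$

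*If M is a round sphere, the term $n^{1-3/d}$ can be omitted.*

The proof is in Appendix B. For the target $P_n$, the two theorems match if d ≤ 3, if $K\ge n^{1-3/d}$, or if M is a round sphere. Substituting $K=n^\gamma$ gives a sharp answer on every manifold.

**Corollary 4 (Critical number of centers)** *Under the assumptions of Section 2, let s > d/2 and*

$$\gamma^*=\max\Big\{\frac d{2s},\,1-\frac2d\Big\}.$$

*With $K=\lceil n^{\gamma^*}\rceil$, our quantizer has $\mathrm{Err}_s(\hat\mu,P)\le n^{-1/2+o(1)}$. For each $\gamma<\gamma^*$ there is c > 0 such that every graph quantizer of size at most $n^\gamma$ has $\mathrm{Err}_s(\hat\mu,P)\ge n^{-1/2+c}$ for large n.*

For s ≥ d, we have $\gamma^*\le1/2$ exactly when d ≤ 4.

## 4. Smooth functions from the graph Laplacian

The features are useful because they contain accurate copies of smooth functions.

**Theorem 5 (The Laplacian is accurate down to the sample spacing)** *Under the assumptions of Section 2, there are deterministic numbers $a=a_n\in[c,C]$ such that for every fixed smooth f,*

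$$\big\|(1+L)^{-1}(f-a\Delta f)-f\big\|_\infty\prec r.$$

*For every fixed eigenfunction φ of Δ, the span of the first N eigenvectors of L contains a vector v with $\|v-\varphi\|_\infty\prec r$.*

We first bound the Green function, then the fluctuations of solutions, and finally their mean.

### 4.1. Estimates for regular samples

This subsection uses only (G1)–(G3), (2) and the tile counts. It therefore also applies after one point is deleted, and to uniform points on the flat torus $\mathbb T=\mathbb R^d/\mathbb Z^d$ with its flat distance.

**Lemma 6 (Interior gradient estimate)** *Uniformly over regular samples, functions u, vertices i and $2r\le t\le1$,*

$$|\nabla u|_i\prec t^{-1}\max_{B(X_i,t)}|u|+t\max_{B(X_i,t)}|Lu|.$$

The proof is in Appendix A. For $\ell\in\{\sqrt r,1\}$, let $\Gamma_\ell=(\ell^{-2}+L)^{-1}$. We write $\Gamma_\ell(i,j)$ for its kernel with respect to $P_n$, and $\rho_{ij}=\rho(X_i,X_j)$.

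**Lemma 7 (Green function)** *On regular samples, for $i\sim i'$ and $j\sim j'$,*

$$\Gamma_\ell(i,j)\prec\rho_{ij}^{2-d},\qquad \Gamma_\ell(i,j)-\Gamma_\ell(i',j)\prec r\rho_{ij}^{1-d},$$

$$\Gamma_\ell(i,j)-\Gamma_\ell(i',j)-\Gamma_\ell(i,j')+\Gamma_\ell(i',j')\prec r^2\rho_{ij}^{-d}.$$

*For every ε > 0, the kernel is negligible when $\rho_{ij}\ge n^\varepsilon\ell$.*

*If $\|f\|_{C^1}\le C$, then $w=\ell^{-2}\Gamma_\ell f$ satisfies $\|w-f\|_\infty\prec\ell$ and $|\nabla w|\prec1$. If also $|f|\le CD(x,\cdot)^3$, then $|\nabla w|\prec\ell^2$ on B(x,2r).*

**Proof** Summing (2) over a covering with bounded overlap gives

$$\|u\|_2^2\le Ct^2\mathcal E(u,u)+Ct^{-d}\|u\|_1^2,\qquad r\le t\le t_0 .$$

Let $H_\tau$ be the kernel of $e^{-\tau L}$ and put $y(\tau)=\|H_\tau(i,\cdot)\|_2^2\le n$. As in Nash (1958), optimizing over t gives $y'\le-cy\min(y^{2/d},r^{-2})$ while y ≥ C. Since $n\prec r^{-d}$, we obtain

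$$H_\tau\prec\big(r^2+\min(\tau,1)\big)^{-d/2}.$$

The matrix $I-r^2L/2$ is symmetric and stochastic. By the Carne–Varopoulos bound (Carne, 1985), an entry of its q-th power between vertices at shortest path distance h is at most $2e^{-h^2/2q}$. Averaging over a Poisson number of steps with mean $2\tau/r^2$ shows that $H_\tau(i,j)$ is negligible for $\rho_{ij}\ge n^\varepsilon(r+\sqrt\tau)$. The first bound and the decay now follow from $\Gamma_\ell=\int_0^\infty e^{-\tau/\ell^2}H_\tau\,d\tau$.

The difference bounds follow from the first bound when $\rho_{ij}\le Cr$. Away from the pole we have $L\Gamma_\ell=-\ell^{-2}\Gamma_\ell$. Apply Lemma 6 with $t=\min(c\rho_{ij},\ell)$, first to $\Gamma_\ell(\cdot,j)$ and then to $\Gamma_\ell(i,\cdot)-\Gamma_\ell(i',\cdot)$. By the decay, only $\rho_{ij}\le n^\varepsilon\ell$ matters, and there $1/t\le Cn^\varepsilon/\rho_{ij}$.

Finally, $\ell^{-2}\Gamma_\ell$ is a Markov operator with negligible mass beyond distance $n^\varepsilon\ell$. Hence $w-f\prec\ell$, and $Lw=\ell^{-2}(f-w)\prec1/\ell$. Apply Lemma 6 to $w-f(X_i)$ with t = ℓ. In the cubic case, $w\prec\ell^3$ and $Lw\prec\ell$ within distance 2ℓ of x, and Lemma 6 applies to w. ■

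### 4.2. Fluctuations

Extend vertex functions to M by taking the value at the nearest sample point.

**Lemma 8 (Concentration at the sample spacing)** *Let f be smooth and $w=\ell^{-2}\Gamma_\ell f$. Simultaneously for all x, y ∈ M,*

$$w(x)-\mathbb Ew(x)\prec r,\qquad \Gamma_1(x,y)-\mathbb E\Gamma_1(x,y)\prec r\rho(x,y)^{1-d}.$$

**Proof** Delete the point $z=X_l$ and mark the objects of the new graph by a minus sign, keeping all normalizations. Suppose that $(\ell^{-2}+L)v=b$, and that $(\ell^{-2}+L^-)v^-=b$ away from l. Give $v^-_l$ the value at the nearest remaining vertex. Then

$$v_i-v_i^-=(\mathcal E^--\mathcal E)\big(v^-,\Gamma_\ell(i,\cdot)\big)+\tfrac1n\Gamma_\ell(i,l)\big(b_l-\ell^{-2}v_l^-\big).$$

The two graphs differ in $O(k^2)$ edges, all within distance Cr of z. By (G3), differences along these edges are controlled by the gradient bounds of either graph. Take first $b=\ell^{-2}f$, and then ℓ = 1 with a point source at the remaining vertex nearest to y. Lemma 7, which also gives $\Gamma_\ell/\ell\prec\rho^{1-d}$, yields

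$$w(x)-w^-(x)\prec\tfrac1n\rho(x,z)^{1-d},\qquad \Gamma_1(x,y)-\Gamma_1^-(x,y)\prec\tfrac1n\rho(x,z)^{1-d}\rho(y,z)^{1-d}.$$

The deletion changes the vertex nearest to x or y only if z is within distance r of that point. The resulting change obeys the same bounds, because $r\prec r^{1-d}/n$.

By (G2), $n^{-2}\sum_l\rho(x,X_l)^{2-2d}\prec r^2$. Also, one of ρ(x,z), ρ(y,z) is at least ρ(x,y)/2. Thus the squared changes sum to $O_\prec(r^2)$ and $O_\prec(r^2\rho(x,y)^{2-2d})$, respectively. The same holds for resampling a point, which is a deletion followed by an insertion.

We now use the moment form of the Efron–Stein inequality (Boucheron et al., 2005). If Z is a function of independent variables and $Z^{(l)}$ results from resampling the l-th one, then for q ≥ 2,

$$\|Z-\mathbb EZ\|_{L^q}\le C_q\Big\|\Big(\sum_l(Z-Z^{(l)})^2\Big)^{1/2}\Big\|_{L^q}.$$

Taking q large proves the claims for fixed x and y. A union bound over an r-net and Lemma 7 make them simultaneous. ■

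### 4.3. The mean current in the uniformizing metric

From now on $\ell=\sqrt r$ and $w=\ell^{-2}\Gamma_\ell f$. Near a given point, w depends only on the sample within distance about ℓ. On that scale the uniformizing metric is flat up to a relative error $\ell^2=r$.

**Lemma 9 (Mean equation)** *There is a deterministic $a=a_n$ with $|a|\prec1$ such that for every fixed smooth f, uniformly over deterministic smooth ψ,*

$$\mathbb E\,\mathcal E(w,\psi)=-a\int\psi\,\Delta f\,dP+O_\prec(r)\int\psi^*dP,$$

*where $\psi^*(y)=\sup_{B(y,4r)}\big(|\nabla\psi|+r|\nabla^2\psi|\big)$.*

**Proof** For a one-form ξ, define the current

$$I(w,\xi)=\frac1{nkr^2}\sum_{\text{edges }\{i,j\}}(w_j-w_i)\int_{X_i}^{X_j}\xi,$$

where the integrals follow shortest geodesics. Then $\mathcal E(w,\psi)=I(w,d\psi)$. Split dψ by a partition of unity at scale r. It suffices to show, for ξ supported in B(x,2r) with $|\xi|+r|\nabla\xi|\le1$, that

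$$\mathbb E\,I(w,\xi)=a\int\xi(\nabla f)\,dP+O_\prec(r^{d+1}).\tag{3}$$

*Part 1: the flat torus.* Take n uniform points $X'_i$ on 𝕋 and a function F with $\|F\|_{C^3}\le C$. Mark the corresponding objects by primes. By Fubini's theorem, $\mathbb E\,I'(w',\xi)=\int\xi(q_F(y))\,dy$, where

$$q_F(y)=\frac{n-1}{2kr^2}\int_0^1\!\!\int_{[-\frac12,\frac12]^d} v\;\mathbb E\big[1_{\{1\sim2\}}(w'_2-w'_1)\,\big|\,X'_1=y-tv,\ X'_2=y+(1-t)v\big]\,dv\,dt .$$

The map $F\mapsto q_F$ is linear and commutes with the isometries of 𝕋. Values |v| > 2r contribute a negligible amount.

Expand F at y to second order, multiplying the linear and quadratic terms by a fixed radial cutoff. The constant and quadratic terms are even about y, so reflection through y shows that they contribute zero to $q_F(y)$. The linear term contributes a linear function of ∇F(y) that commutes with all signed permutations. This contribution is therefore $a\nabla F(y)$ for a scalar a, independent of y and F. Lemma 7 gives $|a|\prec1$ and bounds the contribution of the cubic remainder by $O_\prec(\ell^2)$. Hence

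$$q_F=a\nabla F+O_\prec(r).\tag{4}$$

*Part 2: coupling.* Take normal coordinates y at x, with metric matrix g, and replace $y_1$ by $\int_0^{y_1}\sqrt{\det g}\,dy_1$. This gives a chart Ψ of fixed size that carries P to Lebesgue measure. Its metric matrix is still $I+O(|y|^2)$.

View the image of Ψ as a subset of 𝕋. Put $X'_i=\Psi(X_i)$ when $X_i$ is in the chart, and otherwise draw $X'_i$ uniformly outside the image. The $X_i'$ are i.i.d. uniform. Let F equal $f\circ\Psi^{-1}$ on a fixed neighborhood of 0, with $\|F\|_{C^3}\le C$. We may assume that both samples are regular.

Fix a small ε > 0 and put $R=n^\varepsilon\ell$. By (1), for $y,z\in B(x,3R)$ at distance O(r),

$$|y-z|=p(y)^{-1/d}\,|\Psi y-\Psi z|\,\big(1+O(R^2)\big).$$

The factor $p(y)^{-1/d}$ does not affect the order of the neighbors of y. Call l *defective* if $X_l\in B(x,2R)$ and two other points have distances from $X'_l$ that are at most 2r and differ by at most $CR^2r$. An edge that meets B(x,R) and belongs to just one of the two graphs has a defective endpoint. Given $X_l$, the probability that l is defective is at most $Ck^2R^2$. Therefore

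$$Z=\frac1n\sum_{l\text{ defective}}\rho(x,X_l)^{-d}\qquad\text{satisfies}\qquad\mathbb EZ\prec R^2.$$

*Part 3: comparison.* The two graphs have the same vertex set, and

$$(\ell^{-2}+L)(w-w')=\ell^{-2}\big(f(X)-F(X')\big)+(L'-L)w'.$$

For i, j within distance Cr of x, test this equation with $\Gamma_\ell(i,\cdot)-\Gamma_\ell(j,\cdot)$. Terms outside B(x,R) are negligible, and $f(X_l)=F(X'_l)$ inside. The mixed difference bound of Lemma 7 and $|\nabla w'|\prec1$ give

$$(w_i-w_j)-(w'_i-w'_j)\prec rZ+r^2.$$

Only $O(k^2)$ edges meet the support of ξ. Replacing w by w′ therefore changes the current by $O_\prec(r^dZ+r^{d+1})$. Replacing the edge set changes it by $O_\prec(r^dZ)$. Replacing geodesics by straight segments in the chart changes each line integral by $O(r^2)$, and the current by $O_\prec(r^{d+1})$.

Take expectations and use (4). The metric matrix is $I+O(r^2)$ on the support of ξ, and $R^2=n^{2\varepsilon}r$ with ε arbitrary. This proves (3). ■

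**Proof [Theorem 5].** *Overview:* We show that w is close to f and solves the desired equation up to a bounded residual. We then test the residual against the mean Green function.

*Step 1.* Let ψ ≥ 0 be a bump of width r at x with $\int\psi\,dP=1$, so that $\int\psi^*dP\le C/r$. Since $f-w=rLw$, Lemma 9 gives $\mathbb E\langle\psi,f-w\rangle\prec r$. By Lemmas 7 and 8, $f-w=f(x)-\mathbb Ew(x)+O_\prec(r)$ on the support of ψ. Also $\mathbb E\langle\psi,1\rangle=1$. Thus $f(x)-\mathbb Ew(x)\prec r$, and

$$\|w-f\|_\infty\prec r,\qquad\|Lw\|_\infty\prec1.\tag{5}$$

To bound a, take f nonconstant on a fixed small ball. The spectral theorem gives $\mathcal E(w,w)\le\mathcal E(w,f)\le\mathcal E(f,f)$. The right side is at most C by (G1), and the left side is at least c by (2) and (5). Lemma 9 with ψ = f now shows c ≤ a ≤ C.

*Step 2.* Let $u=\Gamma_1(f-a\Delta f)$ and $e=-a\Delta f-Lw$. Then $\|e\|_\infty\prec1$ and

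$$u-w=\Gamma_1(f-w)+\Gamma_1e.$$

The first term is $O_\prec(r)$ because $\Gamma_1$ is a Markov operator. Fix x, and let ψ interpolate $y\mapsto\mathbb E\Gamma_1(x,y)$ by a partition of unity at scale r. Lemmas 7 and 8 give

$$\psi^*\prec\rho(x,\cdot)^{1-d},\qquad\psi-\Gamma_1(x,\cdot)\prec r\rho(x,\cdot)^{1-d}.$$

The function $\rho(x,\cdot)^{1-d}$ has bounded integral under P and, on regular samples, under $P_n$. Hence $(\Gamma_1e)(x)=\langle\psi,e\rangle+O_\prec(r)$, and Lemma 9 gives $\mathbb E\langle\psi,e\rangle\prec r$. It follows that $\mathbb Eu(x)-f(x)\prec r$, uniformly in x. Lemma 8, applied to $\Gamma_1f$ and $\Gamma_1\Delta f$, proves the first claim.

*Step 3.* Let $-\Delta\varphi=\lambda\varphi$ and $\kappa=(1+a\lambda)^{-1}\in[c,1]$. We have shown that $\|\Gamma_1\varphi-\kappa\varphi\|_\infty\prec r$.

Cover M by $O(t^{-d})$ balls of radius t with bounded overlap. By (2), a function with mean zero on each ball satisfies $\|u\|_2^2\le Ct^2\mathcal E(u,u)$. By the min-max principle, the (N+1)-st eigenvalue of L tends to infinity. If Π is the projection onto the first N eigenvectors, it follows that $\|\varphi-\Pi\varphi\|_2\prec r$.

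Set $v=\kappa^{-d}\Gamma_1^d\Pi\varphi$. Then

$$\varphi-v=(\varphi-\kappa^{-d}\Gamma_1^d\varphi)+\kappa^{-d}\Gamma_1^d(\varphi-\Pi\varphi).$$

The first term is uniformly $O_\prec(r)$ by telescoping. So is the second, because the kernel of $\Gamma_1^d$ is $\frac1{(d-1)!}\int_0^\infty\tau^{d-1}e^{-\tau}H_\tau\,d\tau\prec1$. ■

## 5. Accuracy of the balanced centers

**Proof [Theorem 2].** Unbiasedness holds by construction. The error bounds are trivial if K < S log n, so assume the opposite.

*Cells.* Put $h=J^{-1/d}+r\prec K^{-1/d}$. In shortest path distance, the seeds are separated by at least their covering radius. By (G3) and volume packing, every cell has diameter at most Ch. Its empirical mass is therefore at most $Ch^d$.

Write $\sigma=\hat\mu-P_n=\sum_A\sigma_A$, with one term for each cell A. Given the sample and the cells, these terms are independent and centered. They annihilate all features and have total variation at most $2P_n(A)$.

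*Polynomials.* Finite combinations of eigenfunctions of Δ are dense in $C^1$, and embeddings form a $C^1$-open set. So there is a smooth embedding $\Phi:M\to\mathbb R^m$ whose components are such combinations. By Theorem 5 there are points $v_i\in\mathbb R^m$ with $\max_i|v_i-\Phi(X_i)|\prec r$, each component of v lying in the span of the first N eigenvectors. For large n, every polynomial in v of a fixed degree is a combination of features.

Fix an integer b > s. Let ψ be supported in a ball of radius Cδ, with δ ≥ h and $\|\psi\|_{C^j}\le C\delta^{-j}$ for j ≤ b. Extend $\psi\circ\Phi^{-1}$ to a tubular neighborhood of Φ(M). Let T be its Taylor polynomial of degree b−1 at the image of the seed of A. On A,

$$\psi(X_i)-T(v_i)\prec(h/\delta)^b+r/\delta .$$

The measure $\sigma_A$ annihilates T(v). The cells meeting the support of ψ have total mass at most $C\delta^d$, so their squared masses sum to at most $C(h\delta)^d$. By independence,

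$$\big(\mathbb E|\sigma\psi|^2\big)^{1/2}\prec(h\delta)^{d/2}\big((h/\delta)^b+r/\delta\big).\tag{6}$$

For a fixed $f\in C^s$, the same argument with Taylor degree ⌈s⌉−1 gives the bound $h^{d/2}(h^s+r)$. This is the last claim of the theorem.

*The supremum.* Expand f in compactly supported wavelets of sufficient regularity in finitely many charts (Meyer, 1992). Each dyadic scale δ has $O(\delta^{-d})$ fixed functions of the type in (6), with bounded overlap. If $\|f\|_{C^s}\le1$, their coefficients are $O(\delta^s)$. The scales below h sum to $O(h^s)$ in the uniform norm. By (6) and Minkowski's inequality,

$$\mathrm{Err}_s(\hat\mu,P_n)\prec h^s+\sum_{\text{dyadic }h\le\delta\le1}\Big(h^s(h/\delta)^{b+d/2-s}+rh^{d/2}\delta^{s-1-d/2}\Big)\prec h^s+rh^{d/2}.$$

In the last step, the second summand is largest at δ = 1 or δ = h, and r ≤ h.

Finally, $(P_n-P)\psi$ has variance at most $C\delta^d/n$. The same expansion, stopped at scale $n^{-1/d}$, gives $\mathrm{Err}_s(P_n,P)\prec n^{-1/2}+n^{-s/d}$. The triangle inequality finishes the proof. ■

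If the true coordinates replace the eigenvectors in Step 1, the term r/δ disappears from (6) and the error against $P_n$ becomes $O_\prec(K^{-s/d})$. Together with Theorem 3, this shows that the exponent 1−2/d is caused by the missing coordinates.

## 6. Implementation

The algorithm needs ⌈log n⌉ eigenvectors of a sparse matrix, J breadth-first searches, and at most n balancing moves. Each move can be restricted to S+1 vertices, and then costs $n^{o(1)}$ arithmetic operations. Rescaling L does not change its eigenvectors, so the ordinary combinatorial Laplacian can be used and d is never needed.

The parameters were chosen for the asymptotic analysis, and we have not optimized the factors $n^{o(1)}$. The proof uses the small fraction of unequal weights, so we do not claim the same rate for exactly equal weights. For d ≥ 4 and $K<n^{1-3/d}$, our upper and lower bounds can differ on manifolds other than round spheres. This gap does not affect Corollary 4.

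## Appendix A. Proof of Lemma 6

The claim is immediate when t/r is bounded. Put $x=X_i$ and

$$A(t)^2=\frac1{nt^d}\sum_{X_j\in B(x,t)}|\nabla u|_j^2 .$$

For t ≥ 4r, take a (C/t)-Lipschitz cutoff χ that equals 1 on B(x,3t/2) and vanishes outside B(x,2t). Sum the identity

$$(u_j-u_l)(\chi_j^2u_j-\chi_l^2u_l)=(\chi_ju_j-\chi_lu_l)^2-u_ju_l(\chi_j-\chi_l)^2$$

over the edges, with u−b in place of u. For every constant b this gives the Caccioppoli inequality

$$A(t)^2\le\frac C{nt^{d+2}}\sum_{X_j\in B(x,3t)}(u_j-b)^2+Ct^2\max_{B(x,3t)}|Lu|^2.\tag{7}$$

We claim that there is a constant $C_0\ge1$ with the following property. For each θ ∈ (0,1/40) there is Λ such that, for n ≥ Λ and Λr ≤ t ≤ 1/Λ,

$$A(\theta t)\le C_0A(t)+\Lambda t\max_{B(x,t)}|Lu|.\tag{8}$$

Suppose this fails for some θ, and take counterexamples with Λ → ∞. Normalize them so that A(θt) = 1. Then $A(t)\le1/C_0$ and $t\max_{B(x,t)}|Lu|\to0$. Divide both u and the normal coordinates at x by t. The metric tends to the Euclidean one, and the connection radius r′ = r/t tends to zero. Write $B_a$ for the Euclidean ball of radius a about 0.

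Interpolate multilinearly the averages of u over the cubes used for (2). The interpolant has gradient at most $C/C_0$ in $L^2(B_{1/2})$. It differs from u by O(r′) in root mean square over the vertices. Subtract constants and pass to a subsequence. The interpolants then converge in $L^2$ to a function U with $\|\nabla U\|_{L^2(B_{1/2})}\le C/C_0$. The function ū, equal on each tile to the average of u over that tile, also converges to U in $L^2(B_{1/3})$.

Let $\zeta\in C_c^\infty(B_{1/4})$. The rescaled energy pairing of u and ζ tends to zero, because $t\max|Lu|\to0$. This pairing equals

$$\frac1{2\omega_dr'^{\,d+2}}\iint_{|y-z|\le r'}\big(\bar u(y)-\bar u(z)\big)\big(\zeta(y)-\zeta(z)\big)\,dy\,dz+o(1).\tag{9}$$

To verify (9), group the edges by the tiles of their endpoints. There are three errors:

- Replacing tile counts by Lebesgue volumes changes the weights by factors 1+o(1).
- Moving a point within its tile changes ζ by O(ηr′).
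- By (G1), adjacency and the condition |y−z| ≤ r′ disagree on a fraction o(1) of the pairs within distance 2r′.

Chaining through a bounded number of cubes bounds the sum of $(u_j-u_l)^2$ over all pairs within distance 2r′ by C times the sum over nearby edges. Each of the three errors is therefore o(1), by the Cauchy–Schwarz inequality.

By symmetry and Taylor's formula, (9) tends to $-\frac1{2(d+2)}\int U\Delta\zeta$, with Δ here the Euclidean Laplacian. So U is harmonic on $B_{1/4}$, and $|U-U(0)|\le C\theta/C_0$ on $B_{4\theta}$. Apply (7) at radius θt, with the constant corresponding to U(0). We get $1\le C/C_0+o(1)$, where C does not depend on θ. This is a contradiction if $C_0$ is large, and (8) follows.

Given ε > 0, choose θ with $\log C_0/\log(1/\theta)\le\varepsilon$. Start at radius min(t/3, 1/Λ), where (7) with b = 0 bounds A. Iterate (8) until the radius t′ falls below Λr. The iteration loses a factor at most $C_\varepsilon n^\varepsilon$. Finally, $|\nabla u|_i^2\le nt'^{\,d}A(t')^2\le C\Lambda^dk\,A(t')^2$, and $k=n^{o(1)}$. ■

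## Appendix B. Proof of Theorem 3

In this appendix, "with high probability" means with probability tending to one.

For the first term, place 2K disjoint balls of radius $cK^{-1/d}$ in M. With high probability, each concentric ball of half the radius has ν-mass at least c/K. At least K of the balls contain no center. A sum of bumps of height $cK^{-s/d}$ on these balls has $C^s$ norm at most one and error at least $cK^{-s/d}$.

For the second term, we reveal enough information to determine the graph, while leaving small blocks of points free to move independently.

*Step 1: noisy positions.* Set $b=r/(k^3\log n)$ and $\delta=b/\log^2n$. Reveal $Y_i=X_i+\zeta_i$, where the $\zeta_i\in\mathbb R^m$ are independent with density proportional to $e^{-|z|/\delta}1_{\{|z|\le b\}}$. The event $\Omega=\{\max_i|\zeta_i|\le b/2\}$ has high probability.

For a suitable constant $C_1$, with high probability every $Y_i$ has k others within distance $C_1r$. Call a triple (i,j,l) of distinct indices *ambiguous* if $|Y_i-Y_j|$ and $|Y_i-Y_l|$ are at most $2C_1r$ and differ by at most 4b. The graph is then determined by Y and by the comparisons of $|X_i-X_j|$ with $|X_i-X_l|$ in the ambiguous triples.

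Link the members of each ambiguous triple, and call the connected components *blocks*. Consider a shortest chain of intersecting triples between two members of a block. Taking every second triple gives disjoint triples, consecutive ones lying within distance Cr. The expected number of such sequences of length t is at most

$$n\,(Ck^3b/r)^t=n\,(C/\log n)^t .$$

Take t = ⌈log n⌉. With high probability, every block has diameter at most $Cr\log n$ in the Y positions and, by (G2), at most $Ck\log^dn$ members. These conditions and the one involving $C_1$ depend only on Y. We assume them from now on.

*Step 2: shapes of blocks.* In each block B, let $x_B$ be the position of the member with the smallest index. Using Y, choose a smooth local orthonormal frame $E_x$ of the induced metric from a fixed finite family. With exp the exponential map of that metric, write

$$X_j=X_j(x_B),\qquad X_j(x)=\exp_x(E_xv_j),\qquad j\in B.$$

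Reveal all $v_j$, and let $\mathcal F_0$ be the information revealed so far. Given $\mathcal F_0$, the $x_B$ are independent. The density $\pi_B$ of $x_B$ is proportional to

$$\prod_{j\in B}p(X_j(x))\,e^{-|Y_j-X_j(x)|/\delta}\,1_{\{|Y_j-X_j(x)|\le b\}}$$

times a Jacobian $\prod_j(1+O(|v_j|^2))=1+o(1)$. Its support has diameter at most 2b, and $X_j(x)-x$ is o(1)-Lipschitz in x. On Ω, the density $\pi_B$ varies by a bounded factor within distance δ/|B| of the true position. Therefore

$$\pi_B(x_B)\le C(|B|/\delta)^d\le n^{o(1)}r^{-d}\qquad\text{on }\Omega.\tag{10}$$

*Step 3: few comparisons remain open.* The second-order term of $\exp_x$ is normal to M. Hence the smooth function

$$|\exp_x(E_xv)-\exp_x(E_xv')|^2-|v-v'|^2$$

vanishes to fourth order at v = v′ = 0, for every x. So does its derivative in x. As x ranges over the support of $\pi_B$, squared distances within the block change by at most $Cb(r\log n)^4=o(r^5)$.

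Call an ambiguous triple *critical* if $\big||X_i-X_j|^2-|X_i-X_l|^2\big|\le r^5$. The outcome of every other ambiguous comparison is determined by $\mathcal F_0$. The expected number of critical triples is at most $Cnk^2r^3$.

With high probability, no block has more than $(3d)^3$ critical triples. Otherwise we could list d+1 of them, each containing an index absent from the earlier ones. To bound the probability of such a list, note first that with high probability all sample points are at least $r^3$ apart, since $n^2r^{3d}\to0$. Given two points of a critical triple at least this far apart, the third lies in a shell or slab of measure at most $Cr^{d+1}$. Expose the points of the list in order. All lie within distance $Cr\log n$ of the first. The expected number of such lists with separated points is thus at most $n^{1+o(1)}r^{d+1}$, which tends to zero.

Now reveal the outcomes of all ambiguous comparisons. Let $q_B$ be the probability, given $\mathcal F_0$, of the outcome vector observed in B. Then $\mathbb E[1/q_B\mid\mathcal F_0]$ is the number of outcome vectors of positive conditional probability. This number is at most $2^{t_B}$, where $t_B$ counts the critical triples in B. The two bounds on critical triples and the conditional Markov inequality give, with high probability,

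$$\sum_B(1/q_B-1)\le n^{1+o(1)}r^3.\tag{11}$$

On a round sphere, distances within a block do not depend on x, so every $q_B$ equals 1.

*Step 4: the remaining variance.* Let $\mathcal F$ contain everything revealed and the quantizer's own randomness. Given $\mathcal F$, the weights $c_i$ are fixed, and the $x_B$ are independent with densities at most $\pi_B/q_B$.

With high probability, $\mathbb P(\Omega\mid\mathcal F)\ge1/2$. By (10), half of the conditional mass of each $x_B$ then lies where its density is at most $n^{o(1)}r^{-d}/q_B$. A conditionally independent copy $x_B'$ therefore satisfies

$$\mathbb E\big[|x_B-x_B'|^2\mid\mathcal F\big]\ge n^{-o(1)}r^2q_B^{2/d}\ge n^{-o(1)}r^2q_B .$$

Put β = 1/n if $\nu=P_n$, and β = 0 if ν = P. Up to a constant vector, the error on the m coordinate functions is

$$\sum_BZ_B(x_B),\qquad Z_B(x)=\sum_{j\in B}(c_j-\beta)X_j(x).$$

Call B *heavy* if $c_B=\sum_{j\in B}c_j\ge1/(2K)$. There are at most K heavy blocks, and their total weight is at least 1/2. Since $K\le n^\gamma$, a heavy block has $\beta|B|=o(c_B)$. It follows that $|Z_B(x)-Z_B(x')|\ge c_B|x-x'|/2$ on the support of $\pi_B$.

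By independence, the Cauchy–Schwarz inequality and (11), the conditional mean squared error is, with high probability, at least

$$n^{-o(1)}r^2\sum_{B\text{ heavy}}c_B^2q_B\;\ge\;\frac{n^{-o(1)}r^2}{4\sum_{B\text{ heavy}}1/q_B}\;\ge\;\frac{n^{-o(1)}r^2}{K+nr^3}.$$

On a round sphere the last denominator is K. The coordinate functions have bounded $C^s$ norms and $r=n^{-1/d+o(1)}$, so the theorem follows. ■
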